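\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{rmk}[thm]{Remark}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\PP}{\mathscr{P}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title{A spectral theorem for convex sets of smooth functions and the derivatives of families of measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We extend Whitney's spectral theorem from ideals to convex sets: on a compact manifold, the closure of a set of $C^m$ or $C^\infty$ maps that is stable under partitions of unity is determined by its jets at single points. We then consider convex constraints on a compact analytic manifold, given by finitely many non-strict inequalities that are analytic in the point, polynomial in the unknown, and imposed on semianalytic sets. We prove that for every $m$ there is a finite $k$ such that every $C^k$ solution is a $C^m$ limit of $C^\infty$ solutions.

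With these results we determine which distributions are derivatives of weakly differentiable families of positive measures on a compact manifold, and we give a L\'evy--Khintchine formula for them at an arbitrary measure. The validity of a criterion stated by R\'ios-Zertuche, which uses only $C^\infty$ test functions, turns out to depend on the support of the measure. We prove the criterion in dimension one and for all semianalytic supports. We show that it fails for arc length on plane curves of arbitrarily high finite smoothness, and for a subanalytic support in $\R^5$.
\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

We first prove general theorems about convex sets of smooth functions, and then apply them to families of measures. Unless we say otherwise, $P$ is a compact smooth manifold of dimension $n$ without boundary.

The general theory occupies Section \ref{sec:convex}. Whitney's spectral theorem \cite{whitney,malgrange} places a function in the closure of an ideal of $C^m(P)$ as soon as its Taylor polynomial at each point is that of an element of the ideal. It reduces linear questions about smooth functions to algebra, but it does not apply to inequalities. Theorem \ref{thm:spectral} removes this restriction: \emph{if a set of $C^m$ maps is stable under partitions of unity, then a map lies in its closure if and only if, at each point, the jet of the map is a limit of jets of elements of the set.} Theorem \ref{thm:dual} is the dual statement. It writes a positive functional on a stable cone as an integral of positive functionals supported at points.

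To use these theorems one has to know the jets. Theorem \ref{thm:jets} supplies them for constraints that are analytic in the point and polynomial in the unknown, in the sense defined in Section \ref{sec:analytic}: \emph{for every $m$ there is a $k$, independent of the point, such that every $C^k$ germ of a solution has the $m$-jet of an analytic germ of a solution.} If the constraints are also convex, it follows that \emph{every $C^k$ solution is a $C^m$ limit of $C^\infty$ solutions} (Corollary \ref{cor:density}). No strictly feasible solution is assumed to exist.

Section \ref{sec:families} treats the question that led to these results. Let $\mu$ be a positive measure on $P$ with support $K$. We call a distribution $\eta$ a \emph{derivative at $\mu$} if there are positive measures $(\mu_t)_{t\geq0}$ with $\mu_0=\mu$ and
\begin{equation}\label{eq:derivative}
 \lim_{t\to0+}\frac1t\left(\int\phi\,d\mu_t-\int\phi\,d\mu\right)=\langle\eta,\phi\rangle\qquad\text{for all }\phi\in C^\infty(P).
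\end{equation}
At a Dirac mass the derivatives are described by the classical L\'evy--Khintchine formula \cite{courrege,stroock}. For general $\mu$, R\'ios-Zertuche \cite[Theorem 4]{rz} stated that $\eta$ is a derivative exactly when
\begin{equation}\label{eq:criterion}
 \langle\eta,f\rangle\geq0\qquad\text{for all nonnegative $f\in C^\infty(P)$ that vanish on $K$.}
\end{equation}
This condition is necessary. The proof of its sufficiency has a gap (Remark \ref{rmk:gap}), and the answer is more delicate.

Theorem \ref{thm:families} covers every measure: \emph{$\eta$ is a derivative if and only if \eqref{eq:criterion} holds with $C^k$ in place of $C^\infty$ for some finite $k$, and if and only if $\eta$ satisfies a L\'evy--Khintchine formula.} Theorem \ref{thm:supports}, which rests on Theorems \ref{thm:spectral} and \ref{thm:jets}, shows that \emph{condition \eqref{eq:criterion} is sufficient when $K$ is semianalytic, and also when $n=1$.} Theorem \ref{thm:counter} shows that \emph{it is not sufficient for some plane curves, nor for some subanalytic sets.} So ``semianalytic'' cannot be relaxed to ``subanalytic.''

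\paragraph{Earlier work.}
The proof of Theorem \ref{thm:spectral} follows Whitney's scheme, after a step that moves all the jets into relative interiors at once. For $m=0$, sets stable under partitions of unity are familiar from convex analysis \cite{bv}. Theorem \ref{thm:dual} has an algebraic relative in the theory of pure states on ideals \cite{bss}. The existence of $C^m$ solutions of convex constraints, for a fixed $m$, is studied in \cite{fil,jlo}.

Comparisons between different orders of smoothness are known for linear equations and for ideals of subanalytic sets, where they are governed by uniform Chevalley estimates \cite{bmp,bm98,bcm}. Theorem \ref{thm:jets} is a counterpart for inequalities. Its proof combines the ultraproduct approach to Artin approximation \cite{bdlv} with standard tools of real algebra \cite{abr,bcr} and with Popescu's theorem \cite{popescu}. Our subanalytic counterexample is built on an example of Paw\l ucki \cite{pawlucki}.

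\section{Convex sets of smooth functions}
\label{sec:convex}

\subsection{The spectral theorem}
\label{sec:spectral}

Fix integers $N\geq1$ and $m\geq0$, and write $C^m=C^m(P,\R^N)$. We denote the $m$-jet of $f$ at $x$ by $j^m_xf$, or simply by $j_xf$. Choose a Riemannian metric on $P$ and an inner product on the bundle of jets. For a compact set $L\subseteq P$ put $\|f\|_L=\sup_{x\in L}|j_xf|$. With the norm $\|\cdot\|_P$, the space $C^m$ is a separable Banach space.

We call a nonempty set $\CC\subseteq C^m$ \emph{stable} if it contains every finite sum $\sum_i\phi_if_i$ in which $f_i\in\CC$ and the $\phi_i$ are nonnegative $C^\infty$ functions with $\sum_i\phi_i=1$. Stable sets are convex, and their translates and closures are stable. A \emph{stable cone} is a stable set that is closed under multiplication by nonnegative constants, and hence by nonnegative $C^\infty$ functions. Submodules are examples. So are the sets of maps that take, at each point $x$, a value in a given convex cone depending on $x$.

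\begin{thm}\label{thm:spectral}
 Let $\CC\subseteq C^m$ be stable. A map $f\in C^m$ belongs to the closure of $\CC$ if and only if $j^m_xf$ belongs to the closure of $j^m_x\CC$ for every $x\in P$.

 If $f$ and the elements of $\CC$ are $C^\infty$, then $f$ belongs to the $C^\infty$ closure of $\CC$ if and only if this condition holds for every $m$.
\end{thm}

\begin{thm}\label{thm:dual}
 Let $\CC\subseteq C^m$ be a stable cone, and let $\eta$ be a continuous linear functional on $C^m$ that is nonnegative on $\CC$. There are a finite positive measure $\lambda$ on $P$ and a Borel family of linear forms $\ell_x$ on the $m$-jets at $x$, with $\ell_x\geq0$ on $j_x\CC$, such that
 \[\langle\eta,f\rangle=\int_P\ell_x(j_xf)\,d\lambda(x)\qquad\text{for all }f\in\CC.\]
\end{thm}

Both proofs use the following form of Whitney's basic estimate, whose proof we recall afterwards.

\begin{lem}\label{lem:whitney}
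 Let $L\subseteq P$ be compact, and let $(g_a)_{a\in L}$ be a bounded family in a finite-dimensional subspace of $C^m$ such that $j_ag_a=0$ for all $a$. For each small $\delta>0$ there are finitely many points $a_i\in L$ and nonnegative $C^\infty$ functions $\phi_i$ with these properties: $\phi_i$ is supported within distance $\delta$ of $a_i$; the sum $\sum_i\phi_i$ is at most $1$ and equals $1$ near $L$; and $\|\sum_i\phi_ig_{a_i}\|_P\to0$ as $\delta\to0$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:spectral}]
 The condition is clearly necessary, and the second assertion follows from the first. To prove sufficiency we may assume that $\CC$ is closed.

 Take a dense sequence $(e_i)$ in $\CC$ and numbers $\theta_i>0$ with $\sum\theta_i=1$ and $\sum\theta_i\|e_i\|_P<\infty$. Then $e=\sum\theta_ie_i$ belongs to $\CC$. An affine function that is nonnegative on $j_x\CC$ and vanishes at $j_xe$ must vanish at every $j_xe_i$, and so on all of $j_x\CC$. Hence $j_xe$ lies in the relative interior of $j_x\CC$, for all $x$ simultaneously. The same is then true of the jets of $(1-\varepsilon)f+\varepsilon e$ for $0<\varepsilon<1$, and it suffices to show that these maps belong to $\CC$. After a translation we are in the following situation: \emph{$0$ lies in the relative interior of $j_x\CC$ for every $x$, and we must prove that $0\in\CC$.} The affine hull of $j_x\CC$ is now a vector space $V_x$.

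 Call a compact set $L$ \emph{good} if $\inf_{h\in\CC}\|h\|_L=0$, and let $U$ be the union of the interiors of the good sets. Every compact set $L\subseteq U$ is good. Indeed, cover $L$ by the interiors of good sets $L_1,\dots,L_s$, and fix smooth $\psi_i\geq0$ supported in $L_i$ whose sum is at most $1$ and equals $1$ near $L$. If $h_i\in\CC$, then $h=\sum\psi_ih_i+(1-\sum\psi_i)h_1$ belongs to $\CC$, and $\|h\|_L$ is at most a fixed multiple of $\sum\|h_i\|_{L_i}$. So it is enough to prove that $U=P$.

 Suppose that the closed set $F=P\setminus U$ is not empty. Choose $x_0\in F$ at which $\dim V_x$ takes its largest value $r$ on $F$. There are $g_0,\dots,g_r\in\CC$ whose jets at $x_0$ are the vertices of a simplex in $V_{x_0}$ with $0$ in its relative interior. For $a\in F$ close to $x_0$, the jets $j_ag_0,\dots,j_ag_r$ remain affinely independent. They lie in $V_a$, which has dimension at most $r$, so their affine hull is $V_a$ and contains $0$. The barycentric coordinates $c_l(a)$ of $0$ depend continuously on $a\in F$. They are therefore positive on $F\cap D$, for a small closed ball $D$ around $x_0$. Thus
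 \[g_a=\sum_{l=0}^rc_l(a)g_l\in\CC\qquad\text{and}\qquad j_ag_a=0\qquad\text{for }a\in F\cap D.\]

 Given $\varepsilon>0$, apply Lemma \ref{lem:whitney} on $F\cap D$, with $\delta$ so small that $\|\sum\phi_ig_{a_i}\|_P<\varepsilon$. Put $\chi=1-\sum\phi_i$. The compact set $D\cap\supp\chi$ is contained in $U$, so it is good, and there is $h\in\CC$ with $\|\chi h\|_D<\varepsilon$. The map $\sum\phi_ig_{a_i}+\chi h$ belongs to $\CC$ and has norm less than $2\varepsilon$ on $D$. Hence $D$ is good and $x_0\in U$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:dual}]
 For $f\in\CC$, the distribution $\phi\mapsto\langle\eta,\phi f\rangle$ is positive, so it is a finite positive measure $\lambda_f$. Let $\CC_0$ be a countable dense subset of $\CC$. Choose a finite positive measure $\lambda$ such that $\lambda_g\ll\lambda$ for all $g\in\CC_0$.

 Let $V_x$ be the span of $j_x\CC$. Given $g_1,\dots,g_r\in\CC_0$, where $r\geq0$, let $\Sigma$ be the set of points $x$ at which their jets form a basis of $V_x$. This set is locally closed, because $\dim V_x$ is lower semicontinuous. The countably many sets $\Sigma$ cover $P$. For $x\in\Sigma$, define $\ell_x$ by
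 \[\ell_x(j_xg_l)=\frac{d\lambda_{g_l}}{d\lambda}(x),\qquad \ell_x=0\ \text{ on }V_x^\perp.\]

 Let $f\in\CC$ and let $L\subseteq\Sigma$ be compact. For $a\in L$ we have $j_af=\sum_lc_l(a)j_ag_l$, with continuous coefficients $c_l$. Apply Lemma \ref{lem:whitney} to the maps $f-\sum_lc_l(a)g_l$, and evaluate $\eta$ on the resulting sum. This gives
 \[\int\sum_i\phi_i\,d\lambda_f-\sum_l\int\sum_ic_l(a_i)\phi_i\,d\lambda_{g_l}\longrightarrow0\qquad\text{as }\delta\to0.\]
 The integrands are uniformly bounded. They converge pointwise to $1_L$ and to $c_l1_L$, respectively. Therefore
 \[\lambda_f(L)=\sum_l\int_Lc_l\,d\lambda_{g_l}=\int_L\ell_x(j_xf)\,d\lambda(x).\]
 By regularity, $\ell_x(j_xf)$ is the density of $\lambda_f$ with respect to $\lambda$ on $\Sigma$.

 Partition $P$ into countably many Borel sets, each contained in one of the sets $\Sigma$, and use on each the corresponding forms $\ell_x$. Then $\lambda_f=\ell_x(j_xf)\lambda$ on $P$, and the total mass of this measure is $\langle\eta,f\rangle$. Outside a single $\lambda$-null set, $\ell_x$ is nonnegative on $j_x\CC_0$, and so on $j_x\CC$. On that null set we put $\ell_x=0$.
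\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:whitney}]
 Using grids in finitely many charts, take a finite partition of unity on $P$ whose supports have diameter at most $\delta$ and overlap at most $M$ times, and whose derivatives of order $l\leq m$ are bounded by $M\delta^{-l}$. Here $M$ does not depend on $\delta$. Keep the functions $\phi_i$ whose supports meet $L$, and choose $a_i\in L\cap\supp\phi_i$. The derivatives of order $m$ of the $g_a$ are equicontinuous. By Taylor's formula, the derivatives of order $l\leq m$ of $g_{a_i}$ are $o(\delta^{m-l})$ on $\supp\phi_i$, uniformly in $i$. Leibniz's rule gives the conclusion.
\end{proof}

\subsection{Analytic constraints}
\label{sec:analytic}

In this subsection $P$ is real analytic. A subset of $P$ is \emph{semianalytic} if, near each point of $P$, it is a finite union of sets $\{h=0,\ q_1>0,\dots,q_s>0\}$ with $h$ and the $q_i$ analytic.

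We call $S\subseteq P\times\R^N$ an \emph{analytic constraint} if, over some neighborhood of each point of $P$, its complement is a finite union of sets
\begin{equation}\label{eq:forbidden}
 \{(x,u):\ h(x)=0,\ p_1(x,u)>0,\ \dots,\ p_l(x,u)>0\},
\end{equation}
where $h$ is analytic, possibly zero, and the $p_i$ are polynomials in $u$ with coefficients analytic in $x$. A \emph{solution} is a map whose graph lies in $S$. For example, one may impose finitely many conditions $p(x,u)\geq0$ or $p(x,u)=0$, each of them for $x$ in a semianalytic set of its own. Linear matrix inequalities with analytic coefficients are included, through their principal minors.

\begin{thm}\label{thm:jets}
 Let $S$ be an analytic constraint on a compact analytic manifold $P$. For every $m$ there is a finite $k\geq m$ such that, for every $x\in P$, each $C^k$ germ of a solution at $x$ has the same $m$-jet at $x$ as some analytic germ of a solution.
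\end{thm}

\begin{coro}\label{cor:density}
 Assume in addition that the fibers $\{u:(x,u)\in S\}$ are convex. Then every $C^k$ solution on $P$ is a limit, in the $C^m$ norm, of $C^\infty$ solutions. In particular, if there is a $C^k$ solution, then there is a $C^\infty$ solution.
\end{coro}

\begin{proof}
 Let $f$ be a $C^k$ solution. Near each point $x$ there is an analytic solution $u_x$ with $j^m_xu_x=j^m_xf$. A partition of unity glues these into a $C^\infty$ solution $g$, so the set $\CC$ of $C^\infty$ solutions is nonempty and stable. If $\phi$ is a cutoff function that equals $1$ near $x$ and has small support, then $\phi u_x+(1-\phi)g$ belongs to $\CC$ and has the jet $j^m_xf$. Theorem \ref{thm:spectral} applies.
\end{proof}

To prove Theorem \ref{thm:jets} we encode a sequence of germs, based at moving points, in a single formal series. Let $x_k\to0$ in $\R^n$. Fix a nonprincipal ultrafilter on the positive integers, and say that a property holds for \emph{almost all} $k$ if it holds on a member of the ultrafilter. The real sequences, modulo equality for almost all $k$, form a real closed field $R$. Let
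\[A=\R\{x_1,\dots,x_n\}\qquad\text{and}\qquad B=R[[y_1,\dots,y_n]]\]
be the rings of convergent real series at $0$ and of formal series over $R$. If $g_k$ is a $C^k$ germ at the point $x_k$ for almost all $k$, let $[g_k]\in B$ be the series whose coefficient of $y^\beta$ is the class of the sequence $\partial^\beta g_k(x_k)/\beta!$. This operation respects sums and products. An element of $A$ defines a germ at $x_k$ for all large $k$, so we obtain a homomorphism $A\to B$, which commutes with partial derivatives.

We need two lemmas, which are proved after the theorem. The first is the formal curve selection lemma; compare \cite[Chapter VII]{abr}. The sign of a nonzero element of $R[[t]]$ means the sign of its first nonzero coefficient.

\begin{lem}\label{lem:curves}
 Let $\alpha$ be a ring homomorphism from $B$ to a real closed field, and let $g_1,\dots,g_l\in B$. There is $\gamma\in(tR[[t]])^n$ such that $g_i(\gamma)$ and $\alpha(g_i)$ have the same sign (positive, negative or zero) for every $i$.
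\end{lem}

\begin{lem}\label{lem:specialize}
 Let $\hat z\in B^q$ solve a finite system of polynomial equations with coefficients in $A$, and let $m\geq0$. For almost all $k$ there is an analytic germ $z_k$ at $x_k$ that solves the system, and these germs can be chosen so that $[z_k]$ agrees with $\hat z$ up to degree $m$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:jets}]
 Suppose that the statement fails for some $m$. Then for each $k>m$ there are a point $x_k$ and a $C^k$ germ of a solution $f_k$ at $x_k$ whose $m$-jet is not that of an analytic solution. After passing to a subsequence and renumbering, we may assume that $x_k\to0$ in an analytic chart over which the complement of $S$ is a finite union of sets \eqref{eq:forbidden}. Put $\hat f=[f_k]\in B^N$.

 Fix one of these sets, and write $\hat h=[h]$ and $\hat p_i=[p_i(\cdot,f_k)]$. We claim that no homomorphism from $B$ to a real closed field sends $\hat h$ to zero and all the $\hat p_i$ to positive elements. Otherwise Lemma \ref{lem:curves} gives a formal curve $\gamma$ with
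 \[\hat h(\gamma)=0,\qquad\hat p_i(\gamma)=c_it^{e_i}+\text{higher terms},\qquad c_i>0.\]
 In particular $h(x_k)=0$ for almost all $k$, so $h(0)=0$. By \L ojasiewicz's inequality \cite[Section 6]{bm88}, there are an integer $d\geq1$ and a constant $M$ such that
 \[\dist(x,h^{-1}(0))^d\leq M|h(x)|\]
 in a fixed neighborhood of $0$. Choose an integer $e>\max_ie_i$. Represent the coefficients of $\gamma$ of degree at most $de$ by real sequences. This gives real polynomial curves $\gamma_k$ with $\gamma_k(0)=0$. Put $\xi_k(t)=x_k+\gamma_k(t)$. For almost all $k$ we have, as $t\to0+$,
 \[h(\xi_k(t))=O(t^{de}),\qquad p_i\big(\xi_k(t),f_k(\xi_k(t))\big)=c_{i,k}t^{e_i}+O(t^{e_i+1}),\qquad c_{i,k}>0,\]
 because for $k>de$ these assertions amount to finitely many polynomial equations and inequalities between Taylor coefficients, all of which hold in $R$. Fix a large such $k$. There are points $\xi(t)\in h^{-1}(0)$ within $O(t^e)$ of $\xi_k(t)$. Since $f_k$ is $C^1$, all the numbers $p_i(\xi(t),f_k(\xi(t)))$ are positive for small $t>0$. This contradicts the fact that $f_k$ is a solution near $x_k$, and proves the claim.

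 The abstract Positivstellensatz \cite[Proposition 4.4.1]{bcr}, valid in every commutative ring, says that the claim is equivalent to an identity
 \begin{equation}\label{eq:certificate}
  \Pi^2+\sum_{I\subseteq\{1,\dots,l\}}\sigma_I\prod_{i\in I}\hat p_i+b\,\hat h=0,
 \end{equation}
 where $\Pi$ is a product of powers of the $\hat p_i$, each $\sigma_I$ is a finite sum of squares in $B$, and $b\in B$.

 Write such an identity for each of the finitely many sets \eqref{eq:forbidden}. Regard $\hat f$, the elements $b$, and the series whose squares make up the $\sigma_I$, as values of unknowns. The identities then form a finite system of polynomial equations over $A$ with a solution in $B$. Lemma \ref{lem:specialize} gives analytic solutions of this system at $x_k$. Let $u_k$ be the component that corresponds to $\hat f$. Then $j^m_{x_k}u_k=j^m_{x_k}f_k$ for almost all $k$. If $(x,u_k(x))$ belonged to one of the sets \eqref{eq:forbidden}, the left side of the corresponding equation \eqref{eq:certificate} would be strictly positive at $x$. So $u_k$ is an analytic germ of a solution, contrary to the choice of $f_k$.
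\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:curves}]
 We use induction on $n$. A unit of $B$ is plus or minus a square, according to the sign of its constant term. It therefore has that sign both under $\alpha$ and along every curve. This settles the case $n=0$.

 For $n\geq1$, discard the $g_i$ that are zero. After a linear change of variables and removal of units, the Weierstrass preparation theorem lets us assume that each $g_i$ is a monic polynomial in $y_n$ whose other coefficients lie in the maximal ideal of $B'=R[[y_1,\dots,y_{n-1}]]$. By the Tarski--Seidenberg theorem, over any real closed field, the existence of a point at which monic polynomials of given degrees take prescribed signs is decided by the signs of finitely many integer polynomials in their coefficients. Apply the induction hypothesis to the corresponding elements of $B'$, and call the resulting curve $\gamma'$. Since $\alpha(y_n)$ realizes the signs of the $\alpha(g_i)$, some element $z$ of the real closed field of Puiseux series over $R$ gives the polynomials $g_i(\gamma',\cdot)$ the same signs.

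 All roots of these polynomials have positive order in $t$, counting $0$ as of infinite order, and the signs are constant between consecutive roots. We may thus take $z$ to be a root, the midpoint of two roots, a root plus or minus $t$, or $0$ if there are no roots. Then $z$ has positive order. Replacing $t$ by a suitable power of $t$ in $(\gamma',z)$ gives $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:specialize}]
 A homomorphism of Noetherian rings is \emph{regular} if it is flat and has geometrically regular fibers. We use three known facts.
 \begin{enumerate}
  \item[(i)] The ring $A$ is regular and excellent. If $\mathfrak p$ is a prime ideal of height $c$, then $\mathfrak pA_{\mathfrak p}$ is generated by elements $h_1,\dots,h_c\in\mathfrak p$ whose Jacobian matrix has a $c\times c$ minor outside $\mathfrak p$ \cite[Section 40]{matsumura}.
  \item[(ii)] A flat local homomorphism of Noetherian local $\mathbb Q$-algebras is regular if its source is excellent and its closed fiber is regular \cite{andre}.
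  \item[(iii)] If a homomorphism $A\to B$ of Noetherian rings is regular, then $B$ is a filtered colimit of smooth $A$-algebras \cite{popescu}.
 \end{enumerate}

 Let $\mathfrak p\subset A$ be the preimage of the maximal ideal of $B$, and take $h_1,\dots,h_c$ as in (i). Their images in $B$ have no constant terms and have linearly independent linear parts. So they form a regular sequence, and the quotient of $B$ by them is a power series ring over $R$. The Koszul complex and the local criterion for flatness show that $A_{\mathfrak p}\to B$ is flat. By (ii) this homomorphism is regular, and hence so is $A\to B$.

 By (iii), $\hat z$ is the image of a solution in a smooth $A$-algebra. As $B$ is local, we may localize this algebra and assume that it has the standard form $A[T_1,\dots,T_s]/(G_1,\dots,G_r)$, in which $\Delta=\det(\partial G_i/\partial T_j)_{i,j\leq r}$ is invertible. Thus there are $Z\in A[T]^q$ and $\hat T\in B^s$ such that $Z$ solves the system modulo $(G_1,\dots,G_r)$, and
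 \[G(\hat T)=0,\qquad\Delta(\hat T)\text{ is a unit},\qquad Z(\hat T)=\hat z.\]
 Only finitely many elements of $A$ occur in these polynomials and in the identities between them. They converge on one ball around $0$, which contains $x_k$ for large $k$.

 Represent the coefficients of $\hat T$ of degree at most $m$ by real sequences, obtaining real polynomial maps $T^k(y)$. For almost all $k$,
 \[G(x_k+y,T^k(y))=O(|y|^{m+1})\qquad\text{and}\qquad\Delta(x_k,T^k(0))\neq0.\]
 The analytic implicit function theorem corrects the first $r$ components of $T^k$ by $O(|y|^{m+1})$ and yields an exact analytic solution $\tilde T^k$ of $G=0$. The germs $z_k(x_k+y)=Z(x_k+y,\tilde T^k(y))$ have the required properties.
\end{proof}

\section{Derivatives of families of measures}
\label{sec:families}

\subsection{Characterization}
\label{sec:characterization}

Let $P$ again be a compact smooth manifold, and let $\mu$ be a finite positive measure on it with support $K$. For $0\leq k\leq\infty$ consider the stable cone
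\[\PP^k=\{f\in C^k(P):\ f\geq0\text{ on }P,\ f=0\text{ on }K\}.\]
A distribution has \emph{order at most $k$} if it extends continuously to $C^k(P)$; the extension is unique. Condition \eqref{eq:criterion} says that $\eta\geq0$ on $\PP^\infty$.

\begin{thm}\label{thm:families}
 For a distribution $\eta$ on $P$ the following are equivalent.
 \begin{enumerate}
  \item[(a)] $\eta$ is a derivative at $\mu$.
  \item[(b)] For some finite $k$, $\eta$ has order at most $k$ and is nonnegative on $\PP^k$.
  \item[(c)] For some finite $k$, $\eta$ has order at most $k$ and
  \begin{equation}\label{eq:LK}
   \langle\eta,f\rangle=\int_{P\setminus K}f\,d\nu+\int_K\langle\eta_x,f\rangle\,d\lambda(x)\qquad\text{for all }f\in\PP^k.
  \end{equation}
  Here $\nu$ is a positive Radon measure on $P\setminus K$, $\lambda$ is a finite positive measure on $K$, and $(\eta_x)$ is a Borel family of distributions of order at most $k$, with $\eta_x$ supported at $x$ and nonnegative on $\PP^k$.
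 \end{enumerate}
 If these conditions hold, $\mu$ is a probability and $\langle\eta,1\rangle=0$, then the measures $\mu_t$ in \eqref{eq:derivative} can be taken to be probabilities.
\end{thm}

\begin{rmk}\label{rmk:LK}
 Apply the theorem to $\eta$ and to $-\eta$. It shows that $\eta$ is the derivative of a two-sided family $(\mu_t)_{t\in\R}$ exactly when it annihilates $\PP^k$ for some finite $k$. The data in \eqref{eq:LK} therefore determine $\eta$ up to a two-sided derivative, which plays the part of the drift in the classical formula. The measure $\nu$ is the L\'evy measure, recording the rate at which mass appears away from $K$. The distributions $\eta_x$, each of which is itself a derivative at $\mu$, replace the diffusion term.
\end{rmk}

Whether smooth test functions suffice can be examined one point at a time. For $x\in P$ and $m\geq0$, let $k_m(x)$ be the least integer $k\geq m$ such that $j^m_x\PP^k$ is contained in the closure of $j^m_x\PP^\infty$. Put $k_m(x)=\infty$ if there is no such integer.

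\begin{thm}\label{thm:supports}
 If the function $k_m$ is bounded on $P$ for every $m$, then every distribution that satisfies \eqref{eq:criterion} is a derivative at $\mu$. This is the case if $P$ is analytic and $K$ is semianalytic, and also if $P$ has dimension one.

 In the other direction, if $k_m(x_i)\to\infty$ for some $m$ and some sequence of distinct points $x_i$, then some distribution of order at most $m$ satisfies \eqref{eq:criterion} and is not a derivative at $\mu$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:families}]
 Assume (a). The signed measures $i(\mu_{1/i}-\mu)$, $i=1,2,\dots$, converge to $\eta$ at each element of the Fr\'echet space $C^\infty(P)$. By the Banach--Steinhaus theorem they are bounded in the dual of $C^k(P)$ for some $k$. Since $C^\infty(P)$ is dense in $C^k(P)$, the distribution $\eta$ has order at most $k$ and the convergence extends to $C^k(P)$. Each of these signed measures is nonnegative on $\PP^k$, so (b) holds.

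 Assume (b), and choose $s>k+n/2$, so that the Sobolev space $H^s(P)$ embeds in $C^k(P)$. Its dual is a Hilbert space that contains $\eta$ and the convex cone
 \[T=\{\rho-c\mu:\ \rho\text{ a finite positive measure},\ c\geq0\}.\]
 A function $f\in H^s(P)$ that is nonnegative on $T$ satisfies $f\geq0$ and $\int f\,d\mu=0$. So it belongs to $\PP^k$, and $\langle\eta,f\rangle\geq0$. By the Hahn--Banach theorem, $\eta$ is the norm limit of a sequence $v_i=\rho_i-c_i\mu$ in $T$.

 We finish as in \cite[Theorem 1]{rz}. Choose $t_i\searrow0$ with $t_ic_i\leq1$. The measures $\mu_{t_i}=\mu+t_iv_i$ are positive. Interpolate linearly between them, and keep the family constant for $t\geq t_1$. For $t_{i+1}\leq t\leq t_i$, the quotient $(\mu_t-\mu)/t$ is a convex combination of $v_i$ and $v_{i+1}$. This proves (a). If $\mu$ is a probability and $\langle\eta,1\rangle=0$, then $\mu_t(P)=1+o(t)$, and dividing by this number for small $t$ does not change the derivative.

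 Clearly (c) implies (b). Conversely, apply Theorem \ref{thm:dual} to $\PP^k$, and let $\langle\eta_x,f\rangle=\ell_x(j^k_xf)$. If $x\notin K$, then $j^k_x\PP^k$ contains every jet with positive value, so $\eta_x=w(x)\delta_x$ with $w(x)\geq0$. This gives \eqref{eq:LK}, with $\nu=w\lambda$ on $P\setminus K$. The measure $\nu$ is finite on each compact subset of $P\setminus K$, because some element of $\PP^k$ equals $1$ on that subset.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:supports}]
 Let $\eta$ satisfy \eqref{eq:criterion}. It has some finite order $m$, since $P$ is compact. If $k_m\leq k$ on $P$, then Theorem \ref{thm:spectral} shows that $\PP^k$ lies in the $C^m$ closure of $\PP^\infty$. Hence $\eta\geq0$ on $\PP^k$, and Theorem \ref{thm:families} applies.

 Let $K$ be semianalytic. The conditions ``$u\geq0$ on $P$'' and ``$u\leq0$ on $K$'' define an analytic constraint whose set of $C^k$ solutions is $\PP^k$. Take $k$ from Theorem \ref{thm:jets}. An analytic germ of a solution, multiplied by a cutoff function, is an element of $\PP^\infty$. So $j^m_x\PP^k=j^m_x\PP^\infty$ for every $x$.

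 Let $P$ have dimension one. Let $k$ be the even one of $m+1$ and $m+2$, and let $f\in\PP^k$. If $x\notin K$, the closure of $j^m_x\PP^\infty$ contains all jets with nonnegative value. If $x$ is an accumulation point of $K$, then $j^m_xf=0$ by Taylor's formula. If $x$ is isolated in $K$, take a coordinate $y$ centered at $x$, and let $Q$ be the Taylor polynomial of $f$ of degree $k-1$. For large $M$ we have $Q+My^k\geq f\geq0$ near $x$, and a cutoff of this polynomial is an element of $\PP^\infty$ with the same $m$-jet as $f$. Thus $k_m\leq m+2$.

 For the last assertion, pass to a subsequence so that $k_m(x_i)>m+i$ and the $x_i$ converge to a point different from all of them. Choose $f_i\in\PP^{m+i}$ whose $m$-jet at $x_i$ is outside the closure of $j^m_{x_i}\PP^\infty$. Using a cutoff function, we may assume that its support contains no other point of the sequence. Separating this jet from the cone gives a distribution $\eta_i$ of order at most $m$, supported at $x_i$, that is nonnegative on $\PP^\infty$ and negative at $f_i$. Scale it to have norm $2^{-i}$ in the dual of $C^m(P)$. Then $\eta=\sum\eta_i$ satisfies \eqref{eq:criterion}. But $\langle\eta,f_i\rangle<0$ for every $i$, so condition (b) of Theorem \ref{thm:families} fails.
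\end{proof}

\subsection{Counterexamples}
\label{sec:counter}

We now work with compact subsets of $\R^n$ and compactly supported test functions. A family of measures can be multiplied by a cutoff function that equals $1$ near the set and then regarded as a family on a large torus. So Theorem \ref{thm:families} still applies.

\begin{thm}\label{thm:counter}
 In each of the following classes there is a compact set $K$, together with a distribution $\eta$ of order two supported in $K$, such that $\eta$ annihilates both $\PP^\infty$ and the constants, but is not a derivative at any measure with support $K$:
 \begin{enumerate}
  \item[(a)] convex arcs of class $C^r$ in $\R^2$, for any given finite $r$;
  \item[(b)] images of a closed cube under analytic maps into $\R^5$, which are in particular subanalytic sets.
 \end{enumerate}
\end{thm}

Both parts come from one mechanism.

\begin{lem}\label{lem:graphs}
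 Let $K\subset\R^n$ be compact, and let $b_i\in K$ be distinct points that converge to a point different from all of them. Suppose that near $b_i$ the set $K$ is contained in the graph $x_n=H_i(x_1,\dots,x_{n-1})$ of a function of class $C^{r_i}$, where $r_i\to\infty$, but is not contained in such a graph of class $C^\infty$. Then $\eta=-\sum_i2^{-i}\partial_n^2\delta_{b_i}$ has the properties stated in Theorem \ref{thm:counter}.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
 Put $a_i=2^{-i}$ for $i\geq2$.

 (a) We may assume that $r\geq2$. Let $K$ be the graph of the convex $C^{2r}$ function
 \[H(s)=\sum_{i\geq r}|s-a_i|^{2i+1},\qquad|s|\leq\tfrac12.\]
 Near $a_i$, the terms other than the $i$-th add up to an analytic function. So $H$ is of class $C^{2i}$ near $a_i$, and not of class $C^{2i+1}$. Lemma \ref{lem:graphs} applies with $b_i=(a_i,H(a_i))$.

 (b) The series
 \[\Phi(u,w)=\sum_{d\geq2}w^{d!}\prod_{2\leq j<d}(u-a_j)\]
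 is holomorphic for $|u|<\frac34$ and $|w|<1$. At $u=a_i$ it reduces to a polynomial $Q_i(w)$ of degree at most $i!$, with fewer than $i$ terms and coefficients bounded by $1$.

 If $u$ is not one of the $a_j$, then $\Phi(u,\cdot)$ is transcendental over $\R(w)$, by Liouville's argument. Indeed, suppose that $E(w,\Phi(u,w))=0$ for a polynomial $E$ of total degree $D$, and let $\Phi_d$ be the partial sum of degree $d!$. The polynomial $E(w,\Phi_d)$ has degree at most $D\cdot d!$ and vanishes to order at least $(d+1)!$, so it is zero for $d\geq D$. The $\Phi_d$ are distinct, and therefore $E=0$.

 The divided differences $\Theta_i=(\Phi-Q_i)/(u-a_i)$ are holomorphic on the domain of $\Phi$, and locally bounded uniformly in $i$. So
 \[G(u,t,w)=\sum_{i\geq2}t^{i!}\,\Theta_i(u,w)\]
 is holomorphic for $|t|<1$. Let $K$ be the image of $[-\frac12,\frac12]^3$ under
 \[(u,t,w)\longmapsto\big(u,\ t,\ tw,\ t\Phi(u,w),\ G(u,t,w)\big).\]
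 Call the first four coordinates $(u,t,v,z)$, and let $b_i=(a_i,0,0,0,0)$.

 We first construct $H_i$. On $K$, wherever $u\neq a_j$,
 \[t^{j!}\,\Theta_j(u,w)=\frac{t^{j!-1}z-t^{j!}Q_j(v/t)}{u-a_j}.\]
 The numerator is a homogeneous polynomial of degree $j!$ in $(t,v,z)$, with at most $j$ terms and coefficients bounded by $1$. For $u$ near $a_i$, the denominators with $j\neq i$ are uniformly bounded away from zero. So these fractions add up to an analytic function near $(a_i,0,0,0)$. The remaining term agrees on $K$ with
 \[t^{i!}\,\chi(v/t)\,\Theta_i(u,v/t),\]
 where $\chi\in C^\infty_c(-1,1)$ equals $1$ on $[-\frac12,\frac12]$ and the expression is taken to be zero for $|v|\geq|t|$. This function is smooth away from $t=v=0$ and homogeneous of degree $i!$ in $(t,v)$, so it is of class $C^{i!-1}$. Adding the two parts gives $H_i$.

 Suppose now that $K$ were contained, near $b_i$, in the graph of a $C^\infty$ function $H$. Then
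 \[G(u,t,w)=H(u,t,tw,t\Phi(u,w))\]
 for $(u,t)$ near $(a_i,0)$ and all $|w|\leq\frac12$. Differentiating $i!$ times in $t$ at $t=0$, we obtain $\Theta_i(u,w)=E_u(w,\Phi(u,w))$, where $E_u$ is a polynomial whose coefficients are continuous in $u$. For $u\neq a_i$ close to $a_i$, transcendence forces
 \[E_u(w,\zeta)=\frac{\zeta-Q_i(w)}{u-a_i}.\]
 The coefficient of $\zeta$ is then unbounded as $u\to a_i$, a contradiction. Lemma \ref{lem:graphs} applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:graphs}]
 Clearly $\eta$ annihilates the constants. If $f\in\PP^\infty$, then $f$ attains its minimum at every point of $K$, so $\partial_nf$ vanishes on $K$. If $\partial_n^2f(b_i)$ were not zero, the implicit function theorem would place $K$ in a $C^\infty$ graph near $b_i$. Hence $\langle\eta,f\rangle=0$.

 Let $\chi_i\geq0$ be a cutoff function that equals $1$ near $b_i$ and has sufficiently small support. The function $f_i=\chi_i\cdot(x_n-H_i)^2$ belongs to $\PP^{r_i}$, and $\langle\eta,f_i\rangle=-2^{1-i}$ when $r_i\geq2$. Since $r_i\to\infty$, condition (b) of Theorem \ref{thm:families} fails.
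\end{proof}

\subsection{Examples and remarks}
\label{sec:examples}

\begin{rmk}\label{rmk:gap}
 The arc in Theorem \ref{thm:counter} can be placed in the plane of the first and last coordinates of $\R^n$. So both the one-sided criterion and the two-sided criterion of \cite[Theorem 4 and Corollary 13]{rz} fail in every dimension $n\geq2$. The argument there relies on its Lemma 7, according to which the dual norm of $C^m$ induces the weak* topology on bounded sets of distributions of order $m$. This is not so. As $x\to0$, the distributions $\partial^m\delta_x$ converge to $\partial^m\delta_0$ in the weak* topology but not in that norm. The abstract result \cite[Theorem 1]{rz} is not affected.
\end{rmk}

\begin{example}
 \emph{The classical formula.} Let $K=\{0\}$ and $k\geq2$. The closure of $j^k_0\PP^k$ consists of the jets with zero value, zero gradient and positive semidefinite Hessian. Thus \eqref{eq:LK} reads
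 \[\langle\eta,f\rangle=\int f\,d\nu+\sum_{i,j}a_{ij}\,\partial_i\partial_jf(0),\qquad f\in\PP^k,\]
 where $(a_{ij})$ is positive semidefinite and $|x|^2$ is $\nu$-integrable near $0$.
\end{example}

\begin{example}
 \emph{Irreversible directions of any even order.} Let $K$ be a union of $d$ segments in the plane that cross at $0$ in distinct directions, and let $p$ be the product of $d$ linear forms that define them. Successive division shows that, near $0$, the elements of $\PP^\infty$ are the functions $p^2g$ with $g$ smooth and nonnegative. The distribution $\eta=p(\partial)^2\delta_0$, of order $2d$, sends $p^2g$ to a positive multiple of $g(0)$. By Theorem \ref{thm:supports}, $\eta$ is a derivative at every measure with support $K$, while $-\eta$ is not.
\end{example}

\begin{example}
 \emph{The loss of derivatives is real.} Let $K$ be the graph of $|s|^{2i+1}$ over $[-1,1]$, with $i\geq1$, and let $\eta=-\partial_2^2\delta_0$. As in Lemma \ref{lem:graphs}, $\eta$ annihilates $\PP^\infty$. Since $K$ is semialgebraic, $\eta$ is a derivative, although it looks like a backward diffusion across the curve. It is negative at an element of $\PP^{2i}$, so no family can satisfy \eqref{eq:derivative} for all test functions of class $C^{2i}$. In particular, the number $k$ in Corollary \ref{cor:density} cannot be bounded in terms of $m$, $n$ and $N$ alone.
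\end{example}

\begin{rmk}
 For positive Radon measures, the sufficiency of \eqref{eq:criterion} for semianalytic supports and in dimension one extends to noncompact manifolds, with compactly supported test functions. Take a locally finite partition of unity $(\psi_i)$ such that each set $\{\psi_i>0\}$ is a small coordinate ball. The support of $\psi_i\mu$ is the closure of the part of $K$ inside that ball, and it is semianalytic if $K$ is. If $f\geq0$ vanishes on this support, then $\psi_if$ vanishes on $K$. So $\psi_i\eta$ satisfies \eqref{eq:criterion} at $\psi_i\mu$. Solve each of these problems on a torus, cut off the resulting families near the balls, and add them.
\end{rmk}

\begin{rmk}
 Theorem \ref{thm:counter}(b) also shows that Corollary \ref{cor:density} fails, already for $m=2$, if inequalities may be imposed on subanalytic sets. Bierstone and Milman \cite{bm98} identified the closed subanalytic sets that behave well in linear problems as those that satisfy a uniform Chevalley estimate. We do not know whether these are exactly the subanalytic supports for which \eqref{eq:criterion} is sufficient.
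\end{rmk}

\end{document}
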